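# A Short Proof of the Performance Guarantee for Generalized Energy Storage Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Operating a network of storage devices under uncertainty is a high-dimensional stochastic control problem. Qin, Chow, Yang and Rajagopal proposed an online algorithm for it, and showed that the algorithm is feasible and that its average cost is within an explicit constant of the optimum. Their proof passes through a relaxed control problem, an existence theorem for optimal stationary policies and, for Markov disturbances, two renewal theorems.

This paper gives a short proof that uses none of these. The assumptions are that each device can be kept within its limits and has a control range smaller than its capacity, and that the cost is bounded, has bounded slopes, and depends on time only through the disturbance. For i.i.d. disturbances, two telescoping sums and one expectation give the original constant. For finite irreducible Markov chains, and more generally for regenerative disturbances whose cycle lengths have finite variance, the same two sums give a constant no larger than the original one. An example shows that the restriction on time dependence cannot be dropped.

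## 1 Introduction

Storage lets a power system move energy between hours, and transmission lets it move energy between buses. When generation and prices are random, using the two together is a control problem with one continuous state per device, which puts dynamic programming out of reach for all but very small networks. Qin, Chow, Yang and Rajagopal [1] studied an online algorithm that solves one deterministic problem per period and ignores the limits on the storage levels. Their main theorem [1, Theorem 3.3] says that the limits are respected anyway, and that the long-run average cost exceeds the optimum by at most a constant. They give this constant explicitly for i.i.d. and for Markov disturbances.

Existing proofs of such guarantees fall into two groups. The first compares the algorithm with a stationary policy, following Neely [4]. One relaxes the state constraints to time-average constraints, invokes a theorem that the relaxation has an optimal stationary randomized policy, and substitutes that policy into a drift inequality. This method was applied to ideal batteries in [5], to storage with dissipation in [1, 2, 3], and to wireless networks with imperfect batteries in [6]. Much of its difficulty lies in the existence theorem, which [1] quotes without proof.

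The second group works with the Lagrangian dual. Huang and Neely [7] analyze Markov-modulated queues by freezing the dual variable between returns of the chain. They bound the dual function through a strong duality theorem, proved by convexification and Carathéodory's theorem. Balseiro, Lu and Mirrokni [8] use weak duality on each sample path, for resources that are consumed and never replenished. Neither model includes dissipation or two-sided limits on a rechargeable state. The recent regret bounds for storage in [9, 10] concern other algorithms and benchmarks.

This paper proves the theorem of [1], with its explicit constants, by a direct argument of the second kind. It simplifies the earlier proof in three ways. First, a telescoping sum shows that any fixed price for stored energy gives a lower bound on the cost of every feasible control sequence. This replaces the relaxed problem and its stationary policy. Second, each storage limit is checked by one comparison with a threshold, for all buses at once, so no separate network argument is needed. Third, the bound on the expected cost in the Markov case uses only the independence of cycles and the variance of a sum. It needs no renewal theorem and no stationary distribution.

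The explicit constants require the cost to depend on time only through the disturbance. This is implicit in the proofs of [1], and Example 5.2 shows that the constants fail without it.

Our argument is closest to [7] and [8]. The combination of sample-path weak duality with conditioning on the past appears in [8]. Freezing the price over a cycle, and converting cycles to time by a variance bound, come from [7]. The quadratic drift inequality and the threshold behavior of the algorithm are as in [1, 5]. What we add is the sample-path lower bound for dissipative storage, a bound on how fast the price moves under dissipation, and the observation that these ingredients suffice.

Section 2 describes the model, and Section 3 states the algorithm and the theorem. Section 4 treats feasibility and i.i.d. disturbances. Section 5 gives two examples concerning the hypotheses, and Section 6 concludes. The appendices contain the sample-path calculations and the Markov case.

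## 2 Problem Formulation

### 2.1 Generalized Storage Models

Time is indexed by $t=1,2,\dots$, and $V$ is a finite set of buses. The device at bus $v$ has a *storage level* $s_v(t)$, a *storage operation* $u_v(t)$ and an *efficiency* $\lambda_v\in(0,1]$. They satisfy

$$
s_v(t+1)=\lambda_v s_v(t)+u_v(t),\qquad
S_v^{\min}\le s_v(t)\le S_v^{\max},\qquad
U_v^{\min}\le u_v(t)\le U_v^{\max}. \tag{1}
$$

Here $U_v^{\min}\le 0\le U_v^{\max}$, and $s_v(1)\in[S_v^{\min},S_v^{\max}]$ is given. Levels may be negative, as they are for deferred loads.

**Assumption 2.1 (Feasibility).** For every $v$, we have $\lambda_vS_v^{\min}+U_v^{\max}\ge S_v^{\min}$ and $\lambda_vS_v^{\max}+U_v^{\min}\le S_v^{\max}$.

### 2.2 Network and Cost Models

In period $t$ the controller observes a disturbance $\theta(t)$. It then chooses $u(t)\in\mathcal U=\prod_v[U_v^{\min},U_v^{\max}]$ and a vector of line flows $f(t)$ in a nonempty compact set $\mathcal F$. It pays $g(t)=g(u(t),f(t),\theta(t))$.

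**Assumption 2.2 (Cost).** The function $g(u,f,\theta)$ is bounded, measurable, and continuous in $(u,f)$. For every $v$ there are constants $\underline D_v\le\overline D_v$ such that

$$
\underline D_v\,(u_v'-u_v)\le g(u',f,\theta)-g(u,f,\theta)\le \overline D_v\,(u_v'-u_v) \tag{2}
$$

for all $f$ and $\theta$, whenever $u,u'\in\mathcal U$ differ only in coordinate $v$ and $u_v<u'_v$.

In [1], $\mathcal F$ is the DC power flow polytope, and $g$ is a sum of piecewise linear bus costs whose prices and imbalances lie in a compact set. These costs satisfy Assumption 2.2, provided that any time-varying offsets are bounded and counted as part of $\theta(t)$. For convex costs, (2) follows from the sub-derivative bounds used in [1]. For nonconvex piecewise linear costs, where sub-derivatives need not exist, $\underline D_v$ and $\overline D_v$ are bounds on the slopes of the pieces.

A random control sequence is *feasible* if it satisfies (1) and $f(t)\in\mathcal F$ for all $t$. The optimal cost is

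$$
J^\star=\inf\ \liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T g(t),
$$

where the infimum is over all feasible sequences, including those that use future disturbances. An upper bound in terms of $J^\star$ therefore also holds for the optimum over causal policies considered in [1].

## 3 Online Algorithm and Performance Guarantees

The algorithm uses a shift $\Gamma_v$ and a weight $W_v$ at each bus.

**Algorithm 1 (Online storage network control [1]).**

*Offline phase.* For each $v$, choose $W_v>0$ and $\Gamma_v$ such that

$$
U_v^{\max}-S_v^{\max}-W_v\underline D_v\ \le\ \lambda_v\Gamma_v\ \le\ U_v^{\min}-S_v^{\min}-W_v\overline D_v. \tag{3}
$$

*Online phase.* In period $t$, observe $\theta(t)$ and apply a solution of

$$
\min_{u\in\mathcal U,\ f\in\mathcal F}\quad g(u,f,\theta(t))+\sum_{v\in V}\frac{\lambda_v\,(s_v(t)+\Gamma_v)\,u_v}{W_v}. \tag{4}
$$

Ties are broken by any fixed measurable rule based on the observations so far.

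Condition (3) is the parameter range of [2]. The range in [1] is obtained from it by replacing $U_v^{\max}-S_v^{\max}$ with its maximum with $-\lambda_vS_v^{\max}$, and $U_v^{\min}-S_v^{\min}$ with its minimum with $-\lambda_vS_v^{\min}$. Thus (3) includes every choice allowed in [1], in particular the one returned by its semidefinite program.

**Assumption 3.1.** For every $v$, we have $U_v^{\max}-U_v^{\min}<S_v^{\max}-S_v^{\min}$.

This assumption serves only to ensure that (3) has a solution, which it does for all small $W_v>0$.

**Assumption 3.2.** One of the following holds.

1. The disturbances $\theta(t)$ are i.i.d.
2. The disturbances are *regenerative*: there are random times $1\le T_1<T_2<\cdots$ such that the blocks $(\theta(T_k),\dots,\theta(T_{k+1}-1))$, $k\ge1$, are i.i.d. and independent of the initial block $(\theta(1),\dots,\theta(T_1-1))$. Moreover, $\mathbb E[T_1]<\infty$, and the cycle length $\tau=T_2-T_1$ has $\mathbb E[\tau^2]<\infty$.

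The second case covers any function of a finite irreducible Markov chain, with any initial distribution. Indeed, let $T_k$ be the time of the $k$-th visit to a fixed state. The strong Markov property gives the block structure, and hitting times have geometric tails.

As in [1], define

$$
M_v^u=\frac12\max_{u\in[U_v^{\min},U_v^{\max}]}\bigl(u+(1-\lambda_v)\Gamma_v\bigr)^2,\qquad
M_v^s=\max_{s\in[S_v^{\min},S_v^{\max}]}(s+\Gamma_v)^2 .
$$

We abbreviate

$$
A=\sum_{v\in V}\frac{\lambda_v(1-\lambda_v)M_v^s}{W_v},\qquad C=\sum_{v\in V}\frac{M_v^u}{W_v}.
$$

Let $J^{\rm ol}=\limsup_{T\to\infty}\frac1T\mathbb E\sum_{t=1}^T g(t)$ be the average cost of Algorithm 1.

**Theorem 3.3.** *Under Assumptions 2.1, 2.2 and 3.1, Algorithm 1 is feasible for every disturbance sequence. Under Assumption 3.2.1 it also satisfies*

$$
J^{\rm ol}\le J^\star+A+C, \tag{5}
$$

*and under Assumption 3.2.2 it satisfies*

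$$
J^{\rm ol}\le J^\star+A+\frac{\mathbb E[2\tau^2-\tau]}{\mathbb E[\tau]}\,C. \tag{6}
$$

*In each case, the same bound holds almost surely for the realized average cost $\limsup_T\frac1T\sum_{t=1}^Tg(t)$.*

**Remark 3.4 (Comparison of Constants).** Inequality (5) is the network bound of [1, Appendix D]. The Markov bound of [1, Appendix E] is stated for one bus and has $2\tau^2+\tau$ in place of $2\tau^2-\tau$, so (6) implies it. With $T_k=k$, inequality (6) reduces to (5).

## 4 Analysis for Storage Networks

From now on, unprimed quantities belong to Algorithm 1, and primed quantities belong to an arbitrary feasible control sequence. Assumptions 2.1, 2.2 and 3.1 are in force.

### 4.1 Feasibility

**Theorem 4.1 (Feasibility).** *For every disturbance sequence, $s_v(t)\in[S_v^{\min},S_v^{\max}]$ for all $v$ and $t$.*

*Proof.* Above a threshold a device discharges at full rate, and below it there is room for a full charge. The lower limit is symmetric. Appendix A gives the inequalities. ∎

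### 4.2 Performance

Put $x_v=s_v+\Gamma_v$ and $w_v=u_v+(1-\lambda_v)\Gamma_v$. Along every feasible sequence, $x(t)$ lies in the box $\mathcal X=\prod_v[S_v^{\min}+\Gamma_v,\,S_v^{\max}+\Gamma_v]$, and

$$
x_v(t+1)=\lambda_vx_v(t)+w_v(t),\qquad x_v(t)^2\le M_v^s,\qquad w_v(t)^2\le 2M_v^u. \tag{7}
$$

Write $\langle z,w\rangle=\sum_v\lambda_vz_vw_v/W_v$. For $z\in\mathcal X$, which we regard as a price for stored energy, let

$$
H(z,\theta)=\min_{u\in\mathcal U,\ f\in\mathcal F}\ \bigl\{g(u,f,\theta)+\langle z,w\rangle\bigr\}.
$$

This function is bounded and measurable. At $z=x(t)$, the expression in braces differs from the objective of (4) by a term that does not depend on the action. Hence

$$
g(t)+\langle x(t),w(t)\rangle=H(x(t),\theta(t)). \tag{8}
$$

The next lemma bounds the algorithm's cost from above using the moving price $x(t)$. It bounds every competitor's cost from below using a fixed price. Let $K=\sum_vM_v^s/W_v$.

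**Lemma 4.2 (Sample-Path Bounds).** *For every disturbance sequence, every feasible control sequence, every $z\in\mathcal X$ and every $T\ge1$,*

$$
\sum_{t=1}^T g(t)\le\sum_{t=1}^T H(x(t),\theta(t))+TC+\frac K2, \tag{9}
$$

$$
\sum_{t=1}^T H(z,\theta(t))\le\sum_{t=1}^T g'(t)+TA+2K. \tag{10}
$$

*Proof.* The first bound telescopes $x_v(t)^2$, and the second telescopes $x'_v(t)$. See Appendix A. ∎

It remains to compare the two kinds of price. For i.i.d. disturbances, a price determined by the past does no better in expectation than the best fixed price.

**Theorem 4.3 (Performance).** *Under Assumption 3.2.1, for every feasible control sequence and every $T\ge1$,*

$$
\frac1T\,\mathbb E\sum_{t=1}^T g(t)\le\frac1T\,\mathbb E\sum_{t=1}^T g'(t)+A+C+\frac{5K}{2T}.
$$

*Moreover, (5) holds.*

*Proof.* Let $h^\star=\sup_{z\in\mathcal X}\mathbb E\,H(z,\theta(1))$. Since $x(t)\in\mathcal X$ is independent of $\theta(t)$, we have $\mathbb E\,H(x(t),\theta(t))\le h^\star$. Take expectations in (9) and (10), and then the supremum over $z$ in the latter. This gives

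$$
\frac1T\,\mathbb E\sum_{t=1}^T g(t)-C-\frac K{2T}\ \le\ h^\star\ \le\ \frac1T\,\mathbb E\sum_{t=1}^T g'(t)+A+\frac{2K}T .
$$

Letting $T\to\infty$ and taking the infimum over feasible sequences yields $J^{\rm ol}-C\le h^\star\le J^\star+A$. ∎

Appendix B repeats this argument with cycles in place of periods, and completes the proof of Theorem 3.3.

**Remark 4.4 (Arbitrary Time Dependence).** The proof of Theorem 4.1 is unchanged if the cost function varies with $t$, as long as (2) holds with the same constants. Using the competitor's action as a candidate in (4) then gives

$$
g(t)-g'(t)\le\langle x(t),u'(t)-u(t)\rangle\le\sum_{v\in V}\frac{\sqrt{M_v^s}\,(U_v^{\max}-U_v^{\min})}{W_v}.
$$

So the qualitative form of [1, Theorem 3.3], that some constant depending only on the storage and cost parameters bounds the gap, needs neither time invariance nor a stochastic assumption.

## 5 Examples

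Both examples have a single bus. The first explains why we use the wider parameter range (3).

**Example 5.1 (Parameter Range).** Let $\lambda=1/4$, $[S^{\min},S^{\max}]=[0,4]$ and $[U^{\min},U^{\max}]=[-2,1]$. Assumptions 2.1 and 3.1 hold. The range in [1] requires $-1-W\underline D\le\Gamma/4\le-2-W\overline D$, which has no solution with $W>0$. Condition (3) has $-3$ in place of $-1$, and can be met whenever $W(\overline D-\underline D)\le1$.

The cost model of [1] allows deterministic offsets that vary with time. The second example shows that the explicit bounds can fail unless these offsets are treated as part of the disturbance.

**Example 5.2 (Time-Varying Offsets).** Let $\lambda=1$, $[S^{\min},S^{\max}]=[0,20]$, $[U^{\min},U^{\max}]=[-1,1]$ and $s(1)=20$. There is no randomness, and

$$
g(t)=(u(t)+a(t))^++(u(t)-1)^+,
$$

where $a(t)$ equals $1$ for 20 periods, then $-1$ for 20 periods, and so on. The second term vanishes on $[-1,1]$, but it makes the sub-derivative bounds of [1] equal to $\underline D=0$ and $\overline D=2$. The parameters chosen in [1] are then $W=9$ and $\Gamma=-19$, so $A+C=1/18$.

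Discharging at full rate when $a(t)=1$ and charging at full rate otherwise is feasible and costs nothing. Algorithm 1 charges whenever $s(t)<10$, so its level stays in $[9,20]$. Each run with $a(t)=1$ therefore costs it $\sum(u(t)+1)\ge20-11=9$. Its average cost is at least $9/40$. This exceeds $1/18$, and also the value $1/6$ of the Markov bound in [1] for a one-state chain.

If $a(t)$ is instead treated as a periodic disturbance, then (6) applies with $\tau=40$.

## 6 Conclusions and Future Work

Under the assumptions of Theorem 3.3, the guarantee of [1] follows from two sample-path inequalities. Probability enters only in comparing a price determined by the past with the best fixed price. That comparison loses nothing for i.i.d. disturbances. For regenerative disturbances, the loss is controlled by the first two moments of the cycle length.

Two directions remain. (i) Lemma 4.2 holds for all disturbance sequences, so other stochastic models require only a new version of this comparison. (ii) The proof of (9) discards a negative multiple of $(1-\lambda_v^2)x_v(t)^2$, and keeping it may give sharper constants for devices with substantial dissipation.

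## Appendix A: Proof of Sample-Path Results

**Proof of Theorem 4.1.** We use induction on $t$. Fix a bus, drop the indices $v$ and $t$, and suppose that $s\in[S^{\min},S^{\max}]$.

If $\lambda(s+\Gamma)+W\underline D>0$, then by (2) the objective of (4) is strictly increasing in the operation at this bus, whatever the other variables are. Hence $u=U^{\min}$, and Assumption 2.1 gives $\lambda s+u\le\lambda S^{\max}+U^{\min}\le S^{\max}$. Otherwise, the left inequality of (3) gives

$$
\lambda s+u\le-W\underline D-\lambda\Gamma+U^{\max}\le S^{\max}.
$$

Likewise, if $\lambda(s+\Gamma)+W\overline D<0$, then $u=U^{\max}$ and $\lambda s+u\ge\lambda S^{\min}+U^{\max}\ge S^{\min}$. Otherwise, the right inequality of (3) gives $\lambda s+u\ge-W\overline D-\lambda\Gamma+U^{\min}\ge S^{\min}$. ∎

**Proof of Lemma 4.2.** Squaring the dynamics in (7) and using $\lambda_v\le1$ gives

$$
x_v(t+1)^2\le x_v(t)^2+2\lambda_vx_v(t)w_v(t)+2M_v^u .
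$$

Dividing by $2W_v$ and summing over $v$ and $t$, we obtain $-\sum_{t=1}^T\langle x(t),w(t)\rangle\le TC+K/2$. Together with (8), this is (9).

For (10), the definition of $H$ gives $H(z,\theta(t))\le g'(t)+\langle z,w'(t)\rangle$. By (7), and since $|z_vx'_v(t)|\le M_v^s$,

$$
\sum_{t=1}^Tz_vw_v'(t)=(1-\lambda_v)\sum_{t=1}^Tz_vx_v'(t)+z_v\bigl(x_v'(T+1)-x_v'(1)\bigr)\le\bigl(T(1-\lambda_v)+2\bigr)M_v^s .
$$

Multiplying by $\lambda_v/W_v$ and summing over $v$ gives (10). ∎

## Appendix B: Generalization to Markov Disturbances

Let Assumption 3.2.2 hold. Write $I_k=\{T_k,\dots,T_{k+1}-1\}$, $\tau_k=|I_k|$ and $\mu=\mathbb E[\tau]$.

**Lemma B.1 (Averaging over Cycles).** *For any uniformly bounded process $c(t)$, the sequences*

$$
\frac1{n\mu}\,\mathbb E\sum_{k=1}^n\sum_{t\in I_k}c(t)\qquad\text{and}\qquad\frac1T\,\mathbb E\sum_{t=1}^Tc(t)
$$

*have the same upper limit and the same lower limit.*

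*Proof.* The sets $I_1\cup\dots\cup I_n$ and $\{1,\dots,\lfloor n\mu\rfloor\}$ differ in at most $2T_1+|\tau_1+\dots+\tau_n-n\mu|$ elements. The mean of this number is at most $2\,\mathbb E[T_1]+\sqrt{n\operatorname{Var}\tau}=o(n)$. Finally, every $T$ is within $\mu+1$ of some $\lfloor n\mu\rfloor$. ∎

**Proof of (6).** We first hold the price fixed over each cycle. For $z\in\mathcal X$, the number $h(z)=\mathbb E\sum_{t\in I_k}H(z,\theta(t))$ does not depend on $k$. By Lemma B.1, $\frac1T\mathbb E\sum_{t=1}^TH(z,\theta(t))$ converges to $h(z)/\mu$. Hence (10) gives

$$
h(z)\le\mu\,(J^\star+A)\qquad\text{for all }z\in\mathcal X. \tag{11}
$$

Next we bound the movement of the price. Let $B_v=\sqrt{2M_v^u}$, so that $|w_v|\le B_v$. Iterating (7) gives $|x_v(t)|\le\lambda_v^{t-1}|x_v(1)|+B_v\sum_{j=0}^{t-2}\lambda_v^j$. Therefore

$$
|x_v(t+1)-x_v(t)|\le|w_v(t)|+(1-\lambda_v)|x_v(t)|\le2B_v+(1-\lambda_v)\lambda_v^{t-1}|x_v(1)|.
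$$

The last term is deterministic and decreases to zero. It is identically zero if $\lambda_v=1$.

The function $H(\cdot,\theta)$ is a minimum of affine functions whose slopes in $z_v$ are at most $B_v/W_v$ in absolute value. Since $\sum_v2B_v^2/W_v=4C$, there are constants $\varepsilon_t\downarrow0$ such that $|H(x(t+1),\theta)-H(x(t),\theta)|\le4C+\varepsilon_t$ for all $\theta$. Apply this $t-T_k$ times for each $t\in I_k$. Since $T_k\ge k$, we obtain

$$
\sum_{t\in I_k}H(x(t),\theta(t))\le\sum_{t\in I_k}H(x(T_k),\theta(t))+(4C+\varepsilon_k)\,\frac{\tau_k(\tau_k-1)}2 . \tag{12}
$$

The price $x(T_k)$ is determined by the earlier blocks, so it is independent of the $k$-th block. The sum on the right of (12) therefore has mean $\mathbb E\,h(x(T_k))$, which (11) bounds by $\mu(J^\star+A)$. Averaging (12) over $k$ and applying Lemma B.1 gives

$$
\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^TH(x(t),\theta(t))\le J^\star+A+\frac{2\,\mathbb E[\tau(\tau-1)]}{\mu}\,C. \tag{13}
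$$

By (9), $J^{\rm ol}$ exceeds the left side by at most $C$. This proves (6). ∎

**Proof of the almost sure bounds.** Since i.i.d. disturbances are regenerative with $T_k=k$, it suffices to treat (6). We use the strong law for martingales: if $Y_k$ are martingale differences with $\sup_k\mathbb E[Y_k^2]<\infty$, then $\frac1n\sum_{k=1}^nY_k\to0$ almost surely. It applies to

$$
Y_k=\sum_{t\in I_k}H(x(T_k),\theta(t))-h(x(T_k)),
$$

because $H$ is bounded and $\mathbb E[\tau^2]<\infty$. The ordinary strong law gives $T_n/n\to\mu$ and $\frac1n\sum_{k=1}^n\tau_k(\tau_k-1)\to\mathbb E[\tau(\tau-1)]$.

Averaging (12) and using (11) now gives (13) almost surely, without the expectation, along the horizons $T=T_{n+1}-1$. This extends to all horizons, since $H$ is bounded and $T_{n+1}/T_n\to1$. Inequality (9) completes the proof. ∎
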